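\documentclass[preprint,amsmath,amssymb,aps,pre]{revtex4-2}
\usepackage{bm}
\usepackage{hyperref}
\begin{document}

\title{Nonlinear stability of pipelined training with shared weights and skip connections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a nonlinear stability bound for the field equations of pipelined training. Holanda and Cunha showed that these equations are linearly stable at an interpolating minimum of a residual network if $G<\pi/2$, where $G$ is the longest round trip of the signals in units of the fastest relaxation time. Our bound holds along the nonlinear trajectory and allows any convex coupling between the parameters at different depths. It therefore covers shared weights, a tension along depth and, on finite graphs, skip connections with unequal latencies. The neural tangent kernel may change during training, and the residual need not vanish. If $G+8\epsilon<\pi/2$, where $\epsilon$ measures the residual times the curvature of the network, then the objective converges and its gradient is square integrable in time. The longest round trip can also be replaced by its average over the kernel, and the threshold as $\epsilon\to0$ is then $\min_{\theta>0}\theta/(1-\cos\theta)=1.380\ldots$. Both thresholds are optimal. In particular, the classical mean-delay criterion with the constant $\pi/2$ fails when weights are shared.
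\end{abstract}

\maketitle

\section{Introduction}

In a pipeline, the parameters of a network move while its signals are still in transit. Holanda and Cunha~\cite{HC} describe this process by a field theory in depth and training time, whose equations they call the master system. They linearize it at a minimum with zero residual and obtain a delayed form of the neural tangent kernel~\cite{Jacot}. Their stability theorem states that every mode that is not neutral decays if
\[
G=T\kappa_{\max}/\gamma<\pi/2 .
\]
Here $T$ is the longest round trip of a signal, $\gamma$ is the damping, and $\kappa_{\max}$ is the largest eigenvalue of the kernel times the Hessian of the cost. They leave open the treatment of skip connections across several layers, of a tension along depth and of shared weights.

Delayed feedback has a large literature. For a scalar linear equation with a positive distribution of delays, the bound $\pi/2$ holds with the mean delay in place of the longest one~\cite{Krisztin,BC}. Vinnicombe proved a matrix version for congestion control, in which each variable has one round trip~\cite{Vinnicombe}, and Kelly and Voice give local conditions for controllers that use several routes~\cite{KV}. For nonlinear systems, the linear threshold is known to be global in certain scalar loops with one delay~\cite{PL,Zhang}, and Ref.~\cite{PP} gives global conditions for congestion control with unequal delays. In optimization, a delayed nonconvex gradient flow converges if the delay times the Lipschitz constant of its right-hand side is below $1$~\cite{SHY}. Recent work gives rates for a randomized model of PipeDream~\cite{IR}, for Adam with stage-dependent delays~\cite{Jung}, and for accelerated methods with one delay~\cite{DREAM}.

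The proof in Ref.~\cite{HC} rests on the fact that the delayed kernel is a positive mixture of delays. This fails for a parameter that reaches the output along several paths. A perturbation can leave along one path and return along another, and these cross terms have no sign. We use a weaker property that survives: the errors retrace each path with the latency of the activations.

The results are the following. (i) For the nonlinear master system, without weight stashing and with any convex coupling between depths, the condition $G+8\epsilon<\pi/2$ bounds the objective and the total dissipation by the initial energy. The number $\epsilon$ is proportional to the residual and to the curvature of the network (Sec.~\ref{sec_bound}). (ii) The same conclusion follows from a bound on the mean round trip, with the threshold $1.380\ldots$ in place of $\pi/2$. (iii) These bounds contain the theorem of Ref.~\cite{HC}, give nonlinear stability and exponential convergence near nondegenerate interpolating minima, and extend to every finite feedforward graph (Sec.~\ref{sec_consequences}). (iv) Neither threshold can be raised, and the term in $\epsilon$ cannot be removed (Sec.~\ref{sec_tests}). Table~\ref{table} places them among the earlier bounds.

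The proof uses the multipliers of O'Shea, Zames and Falb~\cite{OShea,ZF}, which Ref.~\cite{LRP} applies to optimization methods. The use of a multiplier of nearly constant phase goes back to the off-axis circle criterion~\cite{CN}. What we add are two explicit pairs of multipliers, each with one member for the loss and one for the coupling, that attain the exact thresholds, and an estimate that tolerates a moving kernel and a stale backward pass.

\begin{table}[tb]
\caption{\label{table}Stability bounds, with $G_1\le G$ the mean round trip of Eq.~\eqref{numbers}. We know of no earlier statement of the entries without a reference.}
\begin{ruledtabular}
\begin{tabular}{llll}
System & Condition & Refs. & Here\\
\hline
Linearized, no coupling & $G<\pi/2$ & \cite{HC} & special case\\
Linear, one round trip per variable & $G_1<\pi/2$ & \cite{Krisztin,BC,Vinnicombe} & false with sharing\\
Nonlinear, any convex coupling & $G+8\epsilon<\pi/2$ & --- & Eq.~\eqref{cond_a}\\
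Nonlinear, any convex coupling & $G_1+8\sqrt{\epsilon(G+\epsilon)}<1.380\ldots$ & --- & Eq.~\eqref{cond_b}
\end{tabular}
\end{ruledtabular}
\end{table}

Section~\ref{sec_system} sets up the equations and states the theorem, and Sec.~\ref{sec_proof} proves it. Sections~\ref{sec_consequences} and~\ref{sec_tests} give its consequences and the extremal examples. Two elementary computations are deferred to the appendices.

\section{The master system with coupled depths}
\label{sec_system}

\subsection{Field equations}
We take the total depth as the unit of depth and stack all samples in one vector. The parameters $W(\tau,t)$, the activations $h(\tau,t)$ and the errors $\delta(\tau,t)$ obey
\begin{subequations}
\label{system}
\begin{align}
&\gamma\,\partial_tW=-B^T\delta-n, && n(\cdot,t)\in\partial R(W(\cdot,t)),\label{weights}\\
&(\partial_t+c\,\partial_\tau)h=c\,f(W,h), && h(0,t)=x,\\
&(\partial_t-c\,\partial_\tau)\delta=c\,J^T\delta, && \delta(1,t)=A^T\nabla\ell(Ah(1,t)),
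\end{align}
\end{subequations}
for $0\le\tau\le1$ and $t\ge0$. Here $c$ is the signal speed, $J=\partial f/\partial h$ and $B=\partial f/\partial W$. The block $f$ may also depend measurably on $\tau$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and the inner product of $L^2(0,1)$.

The \emph{coupling} $R:L^2(0,1)\to[0,\infty]$ is any proper, convex, lower semicontinuous functional, and $\partial R$ is its subdifferential. For $R=0$, Eq.~\eqref{system} is the master system of Ref.~\cite{HC} at finite speed. A multiple of $\|\partial_\tau W\|^2$ gives a tension. Shared weights are described by $R=0$ on the fields that are constant on prescribed groups of layers and $R=\infty$ elsewhere; Eq.~\eqref{weights} then averages the force over each group.

By a solution we mean fields such that $W$, $h$, $\delta$ and $B^T\delta$ are bounded and $\partial_tW$ is square integrable on bounded time intervals, the transport equations hold along characteristics, and Eq.~\eqref{weights} holds for almost every $t$.

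The cost is $\ell(Ah)$, where $A$ is a fixed matrix and $\ell\ge0$ is convex with a $1$-Lipschitz gradient. The squared error and the cross-entropy have this form. With $r=\nabla\ell(y)$ and $r'=\nabla\ell(y')$, such functions satisfy (Theorem 2.1.5 of Ref.~\cite{Nesterov})
\begin{equation}
\label{cost}
\ell(y')\ge\ell(y)+r\cdot(y'-y)+\tfrac12|r-r'|^2,\qquad |r|^2\le2\ell(y).
\end{equation}
The second inequality follows from $0\le\ell(y-r)\le\ell(y)-\frac12|r|^2$, and it makes $\sqrt\ell$ Lipschitz.

We fix a convex set $\mathcal W$ of parameter values and call a bounded field \emph{admissible} if its values lie in $\mathcal W$. We assume that any two admissible fields $V,V'$ have synchronous forward passes $h,h'$, and that at each depth
\begin{equation}
\label{blocks}
|J|,|B|\le b_1,\qquad |J-J'|,\,|B-B'|\le b_2\big(|V-V'|+|h-h'|\big).
\end{equation}
For the tanh blocks of Ref.~\cite{HC}, any ball will do. For affine blocks with bounded coefficients, $\mathcal W$ is the whole space and $b_2=0$.

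\subsection{The network seen by a signal}
For an admissible field $V$, let $F(V)=Ah(1)$ be the synchronous output and $L(V)=\ell(F(V))$ the loss. Let $\mathcal J(\sigma)=\delta F/\delta V(\sigma)$ and $\mathcal N=\mathcal J\mathcal J^T$. If $A^TA$ is the Hessian of the cost, the largest eigenvalue of $\int\mathcal N\,d\sigma$ is the $\kappa_{\max}$ of Ref.~\cite{HC}. This kernel treats all depths as independent, whatever the coupling.

The round trip from depth $\sigma$ takes the time $T_\sigma=2(1-\sigma)/c$, and $T=2/c$. The signal that reaches the output at a time $t\ge T/2$ has met the parameters
\begin{equation}
\label{cone}
V(\sigma,t)=W(\sigma,t-T_\sigma/2),
\end{equation}
so that $Ah(1,t)=F(V(t))$ exactly. We denote the residual by $r(t)=\nabla\ell(F(V(t)))$ and the gradient by $g(t)=\nabla L(V(t))=\mathcal J^Tr(t)$.

The force on the parameters is only approximately a delayed copy of $g$, because the returning error meets layers that have changed. Put
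\[
\bar\kappa=\big(|A|b_1e^{b_1}\big)^2,\qquad \chi=|A|\,b_2e^{b_1}(1+b_1)\big(1+b_1e^{b_1}\big).
\]
Let $T\le t_0<t_1$, and let $W$ be admissible up to the time $t_1$. Appendix~\ref{app_estimates} shows that, for all admissible $V,V'$ and all vectors $z$,
\begin{subequations}
\label{estimates}
\begin{gather}
\|\mathcal J^Tz\|^2\le\bar\kappa|z|^2,\qquad |(B^T\delta)(\sigma,t)|^2\le\bar\kappa\,|r(t-T_\sigma/2)|^2\quad(T\le t\le t_1),\label{est_a}\\
\|(\mathcal J-\mathcal J')^Tz\|\le\chi\,|z|\,\|V-V'\|,\label{est_b}\\
\int_\Omega\big|(B^T\delta)(\sigma,t)-g(\sigma,t-T_\sigma/2)\big|^2d\sigma\,dt\le\Big(T\chi\sup_{[t_0,t_1]}|r|\Big)^2\int_{t_0-T/2}^{t_1}\|\partial_tW\|^2dt,\label{est_c}
\end{gather}
\end{subequations}
where $\Omega=\{t_0+T_\sigma/2\le t\le t_1\}$. Any smaller constants for which Eqs.~\eqref{estimates} hold can be used below.

\subsection{The stability bound}
\label{sec_bound}
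Let $G$, $G_1$ and $\epsilon$ be numbers such that, at the fields $V(t)$ with $t_0\le t\le t_1$,
\begin{equation}
\label{numbers}
\frac T\gamma\,\lambda_{\max}\Big(\int\mathcal N\,d\sigma\Big)\le G,\qquad
\frac1\gamma\,\lambda_{\max}\Big(\int T_\sigma\,\mathcal N\,d\sigma\Big)\le G_1,\qquad
\frac{T\chi\,|r|}{\gamma}\le\epsilon .
\end{equation}
The energy of the pipeline, including the signals in transit, is
\[
E(t)=L(V(t))+R(W(t))+\int_{t-T/2}^t\Big[\frac{L(V(t'))}{T}+\gamma\|\partial_tW(t')\|^2\Big]dt'.
\]
Finally, let
\[
G_*=\min_{0<\theta<2\pi}\frac{\theta}{1-\cos\theta}=1.380\ldots,
\]
which is attained at $\theta_*=2.331\ldots$. Thus $1-\cos\theta\le\theta/G_*$ for all $\theta\ge0$. The ratio of $G_*$ to $\pi/2$ is the constant $0.878\ldots$ of Goemans and Williamson~\cite{GW}.

\medskip
\textbf{Theorem.} \emph{Let a solution of Eq.~\eqref{system} be admissible up to the time $t_1$, and suppose that one of the conditions}
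\begin{subequations}
\label{conditions}
\begin{align}
G+8\epsilon&<\pi/2,\label{cond_a}\\
G_1+8\sqrt{\epsilon(G+\epsilon)}&<G_*\label{cond_b}
\end{align}
\end{subequations}
\emph{holds. Then}
\begin{equation}
\label{main}
\sup_{[t_0,t_1]}(L+R)(W(t))+\int_{t_0}^{t_1}\Big[\gamma\|\partial_tW\|^2+\frac1\gamma\|\nabla L(W)+n\|^2\Big]dt\le C\,E(t_0),
\end{equation}
\emph{where $C$ depends only on $G$, $G_1$, $\epsilon$ and $T\bar\kappa/\gamma$. If the hypotheses hold for every $t_1$ with the same numbers, then $(L+R)(W(t))$ converges, and the distance of $\nabla L(W)+\partial R(W)$ from zero is square integrable on $[t_0,\infty)$.}
\medskip

No minimum is assumed to exist, and the kernel may be singular. For affine blocks the kernel is constant and $\epsilon=0$, so the theorem holds for all initial data, all costs as above and all couplings. For nonlinear blocks the hypotheses concern the trajectory. In Sec.~\ref{sec_minimum} we derive them from the initial data near a minimum.

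With the learning rate $\lambda=1/(\gamma c)$ of Ref.~\cite{HC}, condition \eqref{cond_a} reads $\lambda<\pi/[4(\kappa_{\max}+8\chi\sup|r|)]$. Condition \eqref{cond_b} rewards a kernel that lies near the output. For $\epsilon=0$ it allows $G<2.76$ if $\mathcal N$ is uniform in depth, and $G<1.38/\eta$ if $\mathcal N$ is confined to the last fraction $\eta$ of the layers.

\section{Dissipation from a pair of filters}
\label{sec_proof}

We measure time in units of $T$ and multiply the cost and $R$ by $T/\gamma$. This multiplies $A$, $r$ and $\chi$ by $(T/\gamma)^{1/2}$ and leaves Eqs.~\eqref{numbers} and \eqref{main} unchanged. Hence we may take $T=\gamma=1$, and we shift the time so that $t_0=0$. We write $E=E(0)$, and $\|\cdot\|_2$ for the $L^2$ norm over depth and time.

\subsection{A criterion in frequency}
A \emph{filter} is a function
\[
k(s)=q+\int\frac{\nu(d\rho)}{s+\rho},
\]
where $q\ge0$ and $\nu$ is a finite positive measure with compact support in $(0,\infty)$. It acts on signals by $\mathsf kX=qX+\phi*X$, with the decreasing memory $\phi(t)=\int e^{-\rho t}\nu(d\rho)$, $t\ge0$. If $X$ is absolutely continuous and constant for $t\le0$, an integration by parts gives
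\begin{equation}
\label{differences}
\mathsf k\dot X(t)=q\dot X(t)+\int_0^\infty|\phi'(t')|\,[X(t)-X(t-t')]\,dt' .
\end{equation}
If $X$ is also scalar and nonnegative, then $\int_0^S\mathsf k\dot X\,dt$ is the value of $\mathsf k[X-X(0)]$ at $S$, so that
\begin{equation}
\label{storage}
\int_0^S\mathsf k\dot X\,dt\ge\int_0^S\phi(S-t)X(t)\,dt-k(0)X(0).
\end{equation}

For two filters $k_1,k_2$, evaluated at $s=i\omega$, define
\[
m_1=-\omega\operatorname{Im}k_1=\int_0^\infty|\phi_1'(t)|(1-\cos\omega t)\,dt,\qquad m_2=\operatorname{Re}k_2 .
\]
Both $m_1$ and $m_1/\omega^2$ are bounded. We require $\inf m_2>0$ and set
\[
C_1=\sup\frac{m_1}{\omega^2m_2},\qquad C_2=\Big(\frac{\sup(|k_2|^2/m_2)}{\inf m_2}\Big)^{1/2}.
\]

\textbf{Criterion.} \emph{Let $w\ge0$ be a continuous weight on $[0,1]$ with}
\begin{equation}
\label{frequency}
|k_1e^{-i\omega u}-k_2|^2\le4\,w(u)\,m_1m_2\qquad(\omega>0,\ 0\le u\le1).
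\end{equation}
\emph{Suppose that some $\Lambda>0$ satisfies, at the fields $V(t)$ with $0\le t\le t_1$,}
\begin{equation}
\label{gain}
\lambda_{\max}\Big(\int w(T_\sigma)\,\mathcal N\,d\sigma\Big)+\epsilon\max w\le\Lambda<1-(2C_1+C_2)\,\epsilon .
\end{equation}
\emph{Then Eq.~\eqref{main} holds, with $C$ depending only on $k_1$, $k_2$, $w$, $\Lambda$, $\epsilon$ and $\bar\kappa$.}

The proof occupies the next two subsections.

\subsection{Draining the pipeline}
Nothing is assumed after the time $t_1$, so we stop emitting errors there. Let $\bar g=g$ on $[0,t_1]$ and $\bar g=0$ at other times. Let
\[
e(\sigma,t)=\bar g(\sigma,t-T_\sigma/2)-(B^T\delta)(\sigma,t)
\]
on $[0,t_1]$, and $e=0$ at other times. With $v=\partial_tW$, Eq.~\eqref{weights} becomes
\begin{equation}
\label{drained}
v+n=-\bar g(\sigma,t-T_\sigma/2)+e,\qquad n\in\partial R(W),
\end{equation}
on $[0,t_1]$. We redefine $W$ for $t>t_1$ as the solution of the same equation.

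Here we use two standard facts (Theorem 3.6 and Lemma 3.3 of Ref.~\cite{Brezis}). For a square integrable right-hand side and an initial value with $R<\infty$, such an inclusion has a solution with locally square integrable $v$. Along any such solution, $R(W)$ is absolutely continuous with derivative $\langle n,v\rangle$. Pairing Eq.~\eqref{drained} with $v$ and using $R\ge0$ then shows that $v$ and $n$ are square integrable on $[0,\infty)$. We set both to zero for $t<0$, so that Eq.~\eqref{drained} relates the signals at all times.

Applying Eq.~\eqref{est_c} for $t\ge T_\sigma/2$, and Eqs.~\eqref{est_a} and \eqref{cost} for $t<T_\sigma/2$, we get
\begin{equation}
\label{defect}
\|e\|_2\le\epsilon\|v\|_2+C\sqrt E .
\end{equation}
We define $V(t)$ for $t\ge0$ by Eq.~\eqref{cone}, using the true history and the new continuation. We then assign to $W$, $V$ and $g$ their values at $t=0$ for all $t<0$. With this convention,
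\begin{equation}
\label{velocity}
\dot V(\sigma,t)=v(\sigma,t-T_\sigma/2)+v_0(\sigma,t),\qquad\|v_0\|_2^2\le E,
\end{equation}
where $v_0$ vanishes outside $0\le t\le1/2$.

Let $V=V(t)$ with $0\le t\le t_1$, and let $V'$ be admissible, with residual $r'$ and gradient $g'$. Then
\begin{equation}
\label{split}
g-g'=\mathcal J'^T(r-r')+(\mathcal J-\mathcal J')^Tr ,
\end{equation}
so that $\|g-g'\|\le(\bar\kappa+\epsilon)\|V-V'\|$. Since $\|g(0)\|^2\le2\bar\kappa E$, it follows that
\begin{equation}
\label{growth}
\|g(t)\|\le C(1+t)^{1/2}\big(\sqrt E+\|v\|_2\big).
\end{equation}
Below, $\mathcal R$ stands for any term of size at most $C\sqrt E(\sqrt E+\|v\|_2)$. Hats denote Fourier transforms in time, $\hat g$ is the transform of $\bar g$, $\theta=\omega T_\sigma$, and $\iint$ means $\int_0^1d\sigma\int_{\mathbb R}d\omega/2\pi$.

\subsection{The balance of the coupling and the loss}
\emph{The coupling.} Convexity gives $\langle n(t),W(t)-W(t')\rangle\ge R(W(t))-R(W(t'))$ for almost every $t\ge0$ and all $t'$. By Eq.~\eqref{differences}, $\langle n,\mathsf k_2v\rangle\ge\mathsf k_2\dot R$, and by Eq.~\eqref{storage} the time integral of the left side is at least $-k_2(0)E$. We insert Eq.~\eqref{drained} and apply Plancherel's theorem:
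\begin{equation}
\label{coupling}
Z^2\equiv\iint m_2|\hat v|^2\le-\operatorname{Re}\iint\hat g^\dagger k_2e^{i\theta/2}\hat v+\operatorname{Re}\iint\hat e^\dagger k_2\hat v+\mathcal R .
\end{equation}
By Eq.~\eqref{defect} and the Cauchy--Schwarz inequality, the term with $\hat e$ is at most $\epsilon C_2Z^2+\mathcal R$.

\emph{The loss.} Let $\|X\|_w^2=\int w(T_\sigma)|X|^2d\sigma$, and let $V,V'$ be the fields at two times in $[0,t_1]$. Equation \eqref{est_b} bounds the Taylor remainder of $F$ by $\frac\chi2\|V-V'\|^2$, so Eq.~\eqref{cost} gives
\[
\langle g,V-V'\rangle\ge L(V)-L(V')+\tfrac12|r-r'|^2-\tfrac\epsilon2\|V-V'\|^2 .
\]
Let $\Lambda_0=\Lambda-\epsilon\max w$. Equations \eqref{split} and \eqref{gain} and the Cauchy--Schwarz inequality give
\[
\|g-g'\|_w^2\le\Big(\sqrt{\Lambda_0}\,|r-r'|+\epsilon\sqrt{\max w}\,\|V-V'\|\Big)^2\le\Lambda\big(|r-r'|^2+\epsilon\|V-V'\|^2\big).
\]
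Together they yield
\begin{equation}
\label{twopoint}
\langle g,V-V'\rangle\ge L(V)-L(V')+\frac{1}{2\Lambda}\|g-g'\|_w^2-\epsilon\|V-V'\|^2 .
\end{equation}
The kernel no longer appears in this inequality, which is why it may vary in time.

We take $V=V(t)$ and $V'=V(t-t')$, multiply by $|\phi_1'(t')|$, and integrate over $t'>0$ and $0\le t\le t_1$. We also add the integral of the identity $q_1\langle g,\dot V\rangle=q_1\dot L$. By Eq.~\eqref{differences}, the left side becomes
\[
\int\langle\bar g,\mathsf k_1\dot V\rangle\,dt=\operatorname{Re}\iint\hat g^\dagger k_1e^{-i\theta/2}\hat v+\mathcal R .
\]
The contribution of $v_0$ is of type $\mathcal R$ by Eq.~\eqref{growth}, because $\phi_1$ decays exponentially.

On the right side there are three terms. By Eq.~\eqref{storage}, the values of $L$ contribute at least $\int_0^{t_1}\phi_1(t_1-t)L(V(t))\,dt-k_1(0)E$. For the second term, Plancherel's theorem gives
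\[
\frac12\int_{\mathbb R}dt\int_0^\infty dt'\,|\phi_1'(t')|\,\|\bar g(t)-\bar g(t-t')\|_w^2=\iint m_1w|\hat g|^2 .
\]
Our integral differs from this one only in the pairs of times that straddle $0$ or $t_1$. The second term therefore equals
\[
\frac1\Lambda\iint m_1w|\hat g|^2-\frac1{2\Lambda}\int_0^{t_1}\phi_1(t_1-t)\|g\|_w^2\,dt+\frac1{2\Lambda}\int_0^{t_1}\phi_1(t)\big(\|g-g(0)\|_w^2-\|g\|_w^2\big)dt .
\]
The middle integral is compensated by the values of $L$, since $\|g\|_w^2\le\Lambda|r|^2\le2\Lambda L$. The last integral is of type $\mathcal R$ by Eq.~\eqref{growth}. In the third term we extend the time integral to $\mathbb R$ and use Eq.~\eqref{velocity}, which bounds that term from below by
\[
-2\epsilon\iint\frac{m_1}{\omega^2}\,\big|e^{-i\theta/2}\hat v+\hat v_0\big|^2\ge-2\epsilon C_1Z^2+\mathcal R .
\]
Altogether,
\begin{equation}
\label{loss}
\frac1\Lambda\iint m_1w|\hat g|^2\le\operatorname{Re}\iint\hat g^\dagger k_1e^{-i\theta/2}\hat v+2\epsilon C_1Z^2+\mathcal R .
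\end{equation}

\emph{The sum.} We add Eqs.~\eqref{coupling} and \eqref{loss}. By Eq.~\eqref{frequency}, which extends to $\omega<0$ by conjugation, the cross term is pointwise at most
\[
|k_1e^{-i\theta}-k_2|\,|\hat g||\hat v|\le\frac1\Lambda m_1w|\hat g|^2+\Lambda m_2|\hat v|^2 .
\]
The integrals of $|\hat g|^2$ are finite and cancel, leaving
\[
\big[1-\Lambda-(2C_1+C_2)\epsilon\big]Z^2\le C\sqrt E\big(\sqrt E+\|v\|_2\big).
\]
Since $Z^2\ge(\inf m_2)\|v\|_2^2$ and $\|v\|_2<\infty$, we conclude that $\|v\|_2^2\le CE$.

It remains to bound the other terms of Eq.~\eqref{main}. On $[0,t_1]$,
\[
\nabla L(W)+n=[\nabla L(W)-g]+[g-\bar g(\sigma,t-T_\sigma/2)]-v+e .
\]
The first bracket has norm at most $(\bar\kappa+\epsilon)\|W-V\|$, and $\|W-V\|$ is at most the integral of the true speed $\|\partial_tW\|$ over $[t-\frac12,t]$. The second has norm at most $\int_{t-1/2}^t\|\dot g\|\,dt'$, plus $\|g(0)\|$ when $t<1/2$, and $\|\dot g\|\le(\bar\kappa+\epsilon)\|\dot V\|$. So all four terms have $L^2$ norm at most $C\sqrt E$ on $[0,t_1]$.

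The derivative of $(L+R)(W)$ is $\langle\nabla L(W)+n,v\rangle$, whose $L^1$ norm is then at most $CE$. Finally, $L(W(0))\le CE$, because $\sqrt L$ is Lipschitz and $\|W(0)-V(0)\|^2\le E$. This proves the criterion. The same $L^1$ bound gives the convergence of $L+R$ when $t_1$ is arbitrary.

\subsection{The longest round trip}
Let $p=\pi/2$ and
\begin{equation}
\label{pair_a}
k_1=\frac1{1+s},\qquad k_2=\frac{1+a_1s}{1+a_2s},\qquad a_1=1-\frac1p,\quad a_2=p-1+\frac1p .
\end{equation}
These are filters, since $a_1=0.3633\ldots$ is positive and smaller than $a_2=1.2074\ldots$. Appendix~\ref{app_frequency} proves Eq.~\eqref{frequency} for them with $w=2/\pi$. With $z=\omega^2$,
\[
m_1=\frac z{1+z},\qquad m_2=\frac{1+a_1a_2z}{1+a_2^2z}\ge\frac{a_1}{a_2},\qquad\frac{|k_2|^2}{m_2}=\frac{1+a_1^2z}{1+a_1a_2z}\le1 .
\]
Hence $C_1\le a_2^2/(1+a_1a_2)<1.02$ and $C_2\le(a_2/a_1)^{1/2}<1.83$. A number $\Lambda$ as in Eq.~\eqref{gain} exists if $\frac2\pi(G+\epsilon)+3.87\,\epsilon<1$. This follows from condition \eqref{cond_a}, because $1+3.87\,\pi/2<8$.

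\subsection{The mean round trip}
Here both filters approximate an integral of order one half. For $0<a<1$, let
\[
k_1=k_2=k=\sqrt{\frac{1+as}{s+a}}=\sqrt a+\frac1\pi\int_a^{1/a}\sqrt{\frac{1-a\rho}{\rho-a}}\;\frac{d\rho}{s+\rho},
\]
where the last form is Cauchy's formula around the cut. The number $\eta=a/(1-a^2)$ ranges over $(0,\infty)$. For $\omega>0$ we have $k=|k|e^{-i\psi}$ with $0<\psi<\pi/4$ and $\cot2\psi=\eta(1+\omega^2)/\omega$. Using $1/\sin2\psi\le1+\cot2\psi$, we find
\[
\frac{|ke^{-i\omega u}-k|^2}{4m_1m_2}=\frac{1-\cos\omega u}{\omega\sin2\psi}\le(1-\cos\omega u)\Big(\frac1\omega+\eta+\frac\eta{\omega^2}\Big)\le\frac u{G_*}+\frac52\eta ,
\]
and we take the last expression as $w(u)$.

Next, $2C_1=\sup(2\tan\psi/\omega)\le\sup(\tan2\psi/\omega)\le1/\eta$. The integral form gives $\operatorname{Re}k\ge\sqrt a$ on the imaginary axis. Since $1/k(s)=k(1/s)$, it also gives $|k|^2/m_2=1/\operatorname{Re}(1/k)\le a^{-1/2}$. Thus $C_2\le a^{-1/2}\le1+1/(2\eta)$, where we used $1/a=a+1/\eta$. A number $\Lambda$ as in Eq.~\eqref{gain} exists if
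\[
\frac{G_1}{G_*}+\frac52\eta\,(G+\epsilon)+\frac{3\epsilon}{2\eta}+\Big(1+\frac1{G_*}\Big)\epsilon<1 .
\]
The infimum over $\eta$ of the two middle terms is $\sqrt{15\,\epsilon(G+\epsilon)}$. Since $\epsilon\le\sqrt{\epsilon(G+\epsilon)}$ and $1+(1+\sqrt{15})G_*<8$, condition \eqref{cond_b} suffices. This completes the proof of the theorem.

\section{Minima and general architectures}
\label{sec_consequences}

\subsection{Stability of an interpolating minimum}
\label{sec_minimum}
The linearization studied in Ref.~\cite{HC} is itself a system \eqref{system}, with the affine block $J^*(\tau)h+B^*(\tau)W$, a quadratic cost and $R=0$. Hence $\epsilon=0$. A mode $e^{st}$ with $s\ne0$ and $\operatorname{Re}s\ge0$ would give a real solution whose velocity is not square integrable. The theorem excludes such modes if $G<\pi/2$, which is the result of Ref.~\cite{HC}. The same argument applies when a tension or weight sharing is added.

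The nonlinear system is stable as well. Let $R$ describe shared weights, possibly none, and let $\Pi$ be the projection that averages over the groups. Let $\ell$ be strongly convex, and let $L(W^*)=R(W^*)=0$, with all fields uniformly close to $W^*$ admissible.

\textbf{Corollary.} \emph{Suppose that, at $W^*$, the map $\Pi\mathcal J^T$ is injective and either $G<\pi/2$ or $G_1<G_*$. If $d$ is small enough, every solution with $|W-W^*|\le d$ for $0\le t\le2T$ satisfies $|W-W^*|\le Cd$ at all times. It converges uniformly and exponentially fast to a field of zero loss.}

Proof: by continuity, there is a ball around $W^*$ in the supremum norm on which Eq.~\eqref{numbers} holds with fixed numbers that satisfy one of the conditions \eqref{conditions}. Shrinking it, we also have $\|\Pi\nabla L\|^2\ge C^{-1}L$ there. Let $t_1>2T$ be any time up to which $W$, and hence $V$, stays in the ball. Put
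\[
Y(t)=\int_t^{t_1}\big[L(W)+\|\partial_tW\|^2\big]dt'.
\]
Since $\sqrt L$ is Lipschitz and $R(W)=0$, we have $E(t)\le C[Y(t-T)-Y(t)]$ for $2T\le t\le t_1$. Since $\Pi n=0$, the theorem gives $Y(t)\le CE(t)$. Therefore $Y(t)\le\vartheta\,Y(t-T)$ with a constant $\vartheta<1$.

Equation \eqref{est_a} gives $Y(T)-Y(2T)\le Cd^2$. So $Y(t)$ and $E(t)$ are at most $Cd^2e^{-2\alpha t}$ for some $\alpha>0$, with constants independent of $t_1$. Then $|r(t)|\le Cde^{-\alpha t}$, and Eq.~\eqref{est_a} gives $|\partial_tW|\le Cde^{-\alpha t}$ at every depth. For small $d$ the solution never reaches the boundary of the ball, and the claims follow.

\subsection{Skip connections}
\label{sec_graphs}
Consider a finite directed acyclic graph with one sink and a latency $d_{ij}\ge0$ on each edge $i\to j$. Each source holds a parameter, $h_i=W_i$. Every other node applies a $C^2$ map $f_j$, and the sink holds the output $y$. The pipeline is
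\[
h_j(t)=f_j\big((h_i(t-d_{ij}))_{i\to j}\big),\qquad
\delta_i(t)=\sum_{j:\,i\to j}\big[(\partial_if_j)^T\delta_j\big](t-d_{ij}),\qquad
\gamma\dot W_i=-\delta_i,
\]
with $\delta=\nabla\ell(y)$ at the sink. A cost at an intermediate layer is included by connecting that layer to the sink.

\emph{The theorem and the corollary hold for these pipelines, on any bounded convex set of parameter values.} To see this, make one copy $(j,d)$ of node $j$ for each total latency $d$ of a path from $j$ to the sink. The values $h_j(t-d)$ form a synchronous forward pass of the copied graph. Thus $y(t)=F(V(t))$, with $V(\sigma,t)=W_i(t-d)$ for $\sigma=(i,d)$.

We let these $\sigma$ play the role of depths, with $T_\sigma=2d$ and $T=\max T_\sigma$. We replace $d\sigma$ by any masses $\mu_\sigma>0$ that sum to one over the copies of each parameter, and let $R$ tie these copies together. Then
\[
\int\mathcal N\,d\sigma=\sum_\sigma\frac1{\mu_\sigma}\,\frac{\partial F}{\partial V_\sigma}\Big(\frac{\partial F}{\partial V_\sigma}\Big)^T,
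\]
which is the usual kernel if each parameter has a single latency.

The error $\delta_i$ is a sum over paths of products of transposed Jacobians, applied to delayed residuals. Define the force on $\sigma=(i,d)$ as $\mu_\sigma^{-1}$ times the part of this sum that comes from the paths of latency $d$. Its average over the copies is $\delta_i$, so Eq.~\eqref{weights} holds.

At the time $t+d$, this force is the same expression as $g(\sigma,t)$, except that the Jacobian of the copy $(j,d')$ is evaluated at $V(t+2d')$ instead of $V(t)$. That Jacobian involves the parameters only up to the time $t+d'$. The finitely many factors are bounded and Lipschitz in $V$. Replacing them one at a time and integrating as at the end of Appendix~\ref{app_estimates} gives Eqs.~\eqref{estimates} with finite $\bar\kappa$ and $\chi$. The proofs above use no other property of the network.

\section{Exact tests of the bounds}
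\label{sec_tests}

We set $\gamma=T=1$ and construct periodic solutions, which violate Eq.~\eqref{main} for large $t_1$. Take the scalar block $f=\beta(\tau)W$, the input $0$ and the cost $h^2/2$, so that $\epsilon=0$. Let the layers in $[0,\eta]$ and $[1-\eta^2,1]$ share one weight. Let $\beta=x_1\eta^{-1/2}$ on the first interval, $\beta=x_0\eta^{-3/2}$ on the second, and $\beta=0$ elsewhere. The modes of the shared weight obey $s+j(s)^2=0$, where
\[
j(s)=\frac1{\sqrt{\eta+\eta^2}}\int\beta(\sigma)\,e^{-sT_\sigma/2}d\sigma\;\longrightarrow\;x_0+x_1e^{-s/2}\qquad(\eta\to0).
\]

\emph{The constant $\pi/2$.} For $x_0=0$, the phase of $j(i\omega)^2$ is $-\pi/2$ at $\omega=\pi/(2-\eta)$. A suitable $x_1$ makes $i\omega$ a root, and $G=x_1^2\to\pi/2$. This is the extremal case identified in Ref.~\cite{HC}.

\emph{The constant $G_*$.} For small $\eta$, the equation $j(i\theta_*)=(1-i)\sqrt{\theta_*/2}$ is a nonsingular real linear system for $x_0$ and $x_1$, and its solution makes $i\theta_*$ a root. As $\eta\to0$, $x_0$ stays bounded and $x_1\sin(\theta_*/2)\to\sqrt{\theta_*/2}$. Hence
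\[
G_1=\Big(1-\frac\eta2\Big)x_1^2+\frac\eta2x_0^2\;\longrightarrow\;\frac{\theta_*}{2\sin^2(\theta_*/2)}=G_* .
\]
So $G_*$ cannot be raised. Without coupling, the linearized system is stable up to $G_1=\pi/2$, as follows from Refs.~\cite{Krisztin,BC} and the scalar reduction in the proof of Ref.~\cite{HC}. Sharing a single weight destroys that criterion, while the criterion $G<\pi/2$ survives every convex coupling.

\emph{The choice of the kernel.} The limit $j=x_0+x_1e^{-s/2}$ is realized exactly by a graph with one parameter and two paths. Its synchronous kernel is $j(0)^2$. For $x_0=-x_1$ this vanishes, yet $s=3\pi i$ is a root when $x_1^2=3\pi/2$. Therefore the kernel in Eq.~\eqref{numbers} cannot be replaced by that of the tied parameters.

\emph{The residual.} Take one parameter, one edge of latency $1/2$ and the output $y(t)=\frac\pi4W(t-\frac12)^2$, with a cost of slope $1$ on $[0,\infty)$. Then $W=0$ is a global minimum at which the kernel vanishes. The pipeline is $\dot W(t)=-\frac\pi2W(t-1)$, and it has periodic solutions of arbitrarily small amplitude, along which $G$ is arbitrarily small. Some condition on $\epsilon$ is therefore necessary.

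\section{Conclusion}

The bound $\pi/2$ on the longest round trip extends to the nonlinear master system, up to a correction proportional to the residual. It is unaffected by shared weights, by a tension or by any other convex coupling, and it holds for skip connections once the kernel is resolved by latency. In the same generality, the exact threshold for the mean round trip is $G_*=1.380\ldots$.

We have not optimized the terms in $\epsilon$, and the explicit value of $\chi$ is pessimistic for deep networks. We have also not determined the full stable region in the plane of $G$ and $G_1$. Momentum, stochastic gradients and the finite step of a discrete pipeline are not treated.

\appendix
\section{Estimates along the characteristics}
\label{app_estimates}

Let $-\partial_\xi P=J^TP$ with $P(1)=A^Tz$ and $|J|,|B|\le b_1$. Then $|P(\xi)|\le e^{b_1(1-\xi)}|A||z|$. Both $\mathcal J^Tz$ and the force along a backward characteristic have the form $B^TP$, which gives Eq.~\eqref{est_a}.

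Let a second pass have the same final value and the same bounds, with coefficients that differ by at most $b_2\Delta(\xi)$. Variation of constants gives $|P-P'|(\sigma)\le|A||z|b_2e^{b_1}\int_\sigma^1\Delta\,d\xi$, and so
\begin{equation}
\label{compare}
|B^TP-B'^TP'|(\sigma)\le|A||z|\,b_2e^{b_1}\Big(\Delta(\sigma)+b_1\int_\sigma^1\Delta\,d\xi\Big).
\end{equation}
Differentiating the forward pass along the segment from $V$ to $V'$ gives $|h-h'|\le b_1e^{b_1}\|V-V'\|$. With $\Delta=|V-V'|+|h-h'|$ we have $\|\Delta\|\le(1+b_1e^{b_1})\|V-V'\|$, and Eq.~\eqref{compare} gives Eq.~\eqref{est_b}.

For Eq.~\eqref{est_c}, freeze $W$ after $t_1$ and let $\tilde V$ be the corresponding field \eqref{cone}. The error emitted at a time $t\ge t_0$ passes the depth $\xi$ at the time $t+T_\xi/2$. If this is at most $t_1$, it meets there the coefficients of the forward pass of $\tilde V(t+T_\xi)$, whereas $g(t)$ uses those of $\tilde V(t)$. So Eq.~\eqref{compare} applies with $z=r(t)$ and
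\[
\Delta(\xi)=\int_t^{t+T}\Big(|\partial_t\tilde V(\xi,t')|+b_1e^{b_1}\|\partial_t\tilde V(t')\|\Big)dt' .
\]
The defect along this characteristic thus has norm at most $\chi|r(t)|\int_t^{t+T}\|\partial_t\tilde V\|\,dt'$. We square, integrate over $t\in[t_0,t_1]$ and use the Cauchy--Schwarz inequality. Equation \eqref{est_c} follows, because $\int_{t_0}^\infty\|\partial_t\tilde V\|^2dt\le\int_{t_0-T/2}^{t_1}\|\partial_tW\|^2dt$.

\section{The frequency inequality}
\label{app_frequency}

Let $z=\omega^2$ and $\theta=\omega u\in[0,\omega]$. For the filters \eqref{pair_a} and $w=1/p$, Eq.~\eqref{frequency} multiplied by $(1+z)(1+a_2^2z)$ reads
\begin{equation}
\label{polynomial}
\big|(1+ia_2\omega)e^{-i\theta}-(1+i\omega)(1+ia_1\omega)\big|^2\le\frac4p\,z\,(1+a_1a_2z).
\end{equation}
The left side equals $S-2(P\cos\theta-Q\sin\theta)$ and is at most $2S$, where
\begin{gather*}
S=2+(1+a_1^2+a_2^2)z+a_1^2z^2,\qquad P=1+P_1z,\qquad Q=\omega(Q_1+Q_2z),\\
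P_1=a_2+a_1a_2-a_1=1.2827\ldots,\quad Q_1=1+a_1-a_2=0.1559\ldots,\quad Q_2=a_1a_2=0.4387\ldots.
\end{gather*}
For $z\ge5$ we have $2S\le4+5.18z+0.265z^2\le2.54z+1.11z^2$, which proves Eq.~\eqref{polynomial} in this range.

For $z\le5$ we have $Q/P\le0.343\,\omega$, so that $\theta+\arctan(Q/P)\le1.343\sqrt5<\pi$. The left side then increases with $\theta$, and it suffices to take $\theta=\omega$. The right side minus the left side is then $2z\varphi(z)$ for an entire function $\varphi$. We show that $\varphi$ is convex on $[0,5]$ and has a double zero at $z=p^2$, which implies $\varphi\ge0$ there.

\emph{Convexity.} The series of $P\cos\omega-Q\sin\omega$ gives
\[
\varphi''(z)=\sum_{j\ge3}(-1)^{j+1}(j-1)(j-2)\,d_j\,z^{j-3},\qquad
d_j=\frac{Q_2}{(2j-3)!}+\frac{P_1}{(2j-2)!}-\frac{Q_1}{(2j-1)!}-\frac1{(2j)!}.
\]
Since $0.43<(2j-3)!\,d_j<0.76$, the terms decrease in size from $j=4$ on when $z\le5$. With $d_3>0.123$ and $d_4<0.0054$, we get $\varphi''\ge2d_3-30d_4>0$.

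\emph{The double zero.} Write $k_1=x_1-iy_1$ and $k_2=x_2-iy_2$. Up to a positive factor, $\varphi$ is
\[
\Psi=\frac4p\,\omega\,y_1x_2-|k_1e^{-i\omega}-k_2|^2 .
\]
If the explicit $\omega$ is held at $p$, then $\Psi=-(y_1-x_2)^2-(x_1-y_2)^2$. The values of $a_1$ and $a_2$ give $k_1(ip)=1/(1+ip)$ and $k_2(ip)=1/(p+i)$, that is,
\[
x_1=y_2=\frac1{1+p^2},\qquad y_1=x_2=\frac p{1+p^2}.
\]
So $\Psi$ and its first derivatives with respect to $x_1,y_1,x_2,y_2$ vanish at $\omega=p$. Its derivative with respect to the explicit $\omega$ is $\frac4p\,y_1x_2-2(x_1x_2+y_1y_2)=0$ there. Hence the zero is double.

\end{document}
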